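# An Exponential Quantum Memory Advantage for Gaussian Process Error Bars

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel matrices formed from independent data have a condition number linear in the number $m$ of datapoints, which removes the exponential speedups claimed for quantum Gaussian Process Regression. We show that there is nevertheless an exponential advantage in memory, with classical i.i.d. data and no QRAM. Consider a fixed noise level, a test point specified in advance, and a normalised kernel whose feature states can be prepared on $b$ qubits. For every input distribution, one pass over the data and $O(b\log m)$ qubits give the posterior variance to within a constant factor. For the RBF kernel on bounded inputs of polylogarithmic dimension, this is polylogarithmic memory. In contrast, for every $\delta>0$ there is a polylogarithmic dimension in which any classical algorithm for this task with $P$ passes and $S$ bits needs $PS\ge m^{1-\delta}$. This bound is unconditional and nearly matches the cost of storing the dataset. Its hard distributions depend on $m$. With $\widetilde O(m)$ random draws from a dataset, the separation extends to any fixed relative precision, and to the posterior mean at an accuracy set by the data-fit norm of the labels.

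## 1 Introduction

Gaussian Process Regression (GPR) attaches an error bar to each prediction, at the price of inverting a large kernel matrix. Several quantum algorithms have been proposed to reduce this price [1, 2, 3]. Lowe, Kim and Bondesan [4] showed that, for bounded kernels and i.i.d. data, the condition number, sparsity and Frobenius norm of the matrix all grow linearly with its size. The proposed algorithms therefore give no exponential speedup, even with QRAM. Their work leaves open whether some other approach gives an exponential quantum advantage for GPR on i.i.d. data.

In this paper we give a positive answer when the resource is memory. We describe an algorithm which reads each training point once, uses it to choose a projective measurement on a few small registers, and then discards it. The outcomes determine the posterior variance at a given test point up to a constant factor, provided the noise level is fixed and the kernel's feature states can be prepared. The linear condition number does no harm here. It calls for about $m$ steps of evolution, and the data supply one step each.

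Our main technical contribution is the classical lower bound. For the RBF kernel in polylogarithmic dimension, a one-pass classical algorithm that works for every input distribution must retain $m^{1-\delta}$ bits. This remains true with unlimited computing time, so the quantum algorithm cannot be dequantised in small memory.

### 1.1 Overview of Gaussian Process Regression

Let $(x_i,y_i)_{i=1}^m$ be the training data, $k$ the kernel and $\sigma^2>0$ the noise variance. Write $K=[k(x_i,x_j)]$ and $\mathbf k_*=[k(x_i,x_*)]$ for a test point $x_*$. The posterior mean and variance are [5]

$$\bar f=\mathbf k_*^T(K+\sigma^2I)^{-1}\mathbf y,\qquad s^2=k(x_*,x_*)-\mathbf k_*^T(K+\sigma^2I)^{-1}\mathbf k_*.$$

We take $k$ to be normalised, so that $k(x,x')=\langle\phi(x),\phi(x')\rangle$ for a measurable map $\phi$ into the unit sphere of a separable real Hilbert space. Put $\phi_i=\phi(x_i)$, $\phi_*=\phi(x_*)$ and

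$$\mathcal G=I+\sigma^{-2}\sum_i\phi_i\phi_i^T,\qquad \mathfrak s(v)=\langle v,\mathcal G^{-1}v\rangle^{1/2},\qquad \hat v=\sigma^{-2}\mathcal G^{-1}\sum_iy_i\phi_i .$$

The Woodbury identity gives $s=\mathfrak s(\phi_*)$ and $\bar f=\langle\phi_*,\hat v\rangle$. We use three standard least-squares identities:

$$\mathfrak s(v)^2=\min_{w\in\mathbb R^m}\Big\|v-\sum_iw_i\phi_i\Big\|^2+\sigma^2\|w\|^2, \tag{1}$$

$$s^{-2}=\min\{\langle v,\mathcal Gv\rangle:\langle\phi_*,v\rangle=1\}, \tag{2}$$

$$\|v\|^2+\sigma^{-2}\sum_i(\langle\phi_i,v\rangle-y_i)^2=\mathbf y^T(K+\sigma^2I)^{-1}\mathbf y+\langle v-\hat v,\mathcal G(v-\hat v)\rangle. \tag{3}$$

Throughout, $\sigma$ is fixed and $\log$ has base two.

### 1.2 Algorithms with Limited Memory

The algorithm is told $m$ and $x_*$ and then receives classical datapoints one at a time. We consider two models.

- **Pass model.** The inputs are i.i.d. from an unknown distribution $\mu$. Each pass presents them in the order $x_1,\dots,x_m$.
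- **Sampling model.** The dataset is arbitrary. Each draw returns an independent, uniformly random element of it.

A classical algorithm has memory $S\geq1$ if it keeps at most $S$ bits between datapoints. It may use unlimited time, read a free random string, and depend arbitrarily on $m$ and $x_*$.

### 1.3 Previous Results on Quantum Memory Advantage

Exponential quantum savings in streaming memory go back to Le Gall [6] and Gavinsky et al. [7]. They are now known for optimisation problems [8, 9] and for randomly ordered streams [10, 11]. The closest work to ours is that of H. Zhao et al. [12], who obtain such savings for linear systems, classification and dimension reduction. They build the oracles of a quantum query algorithm from samples, so their sample cost inherits its dependence on sparsity and conditioning. By [4], these are the parameters that are large in GPR.

Our algorithms use neither parameter. They adapt the randomised Kaczmarz method [13], whose quantum and reflective forms appear in [14] and [15].

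Our lower bound concerns streams in which the same hidden bit recurs many times. This difficulty also arises in the random-query model [16, 17], where XOR functions were recently studied in [18]. We start from the Forrelation problem [19] and use the Gaussian distribution and interpolation method of Raz and Tal [20] and Bansal and Sinha [21]. Hiding Forrelation behind XORs follows Girish, Raz and Tal [22], and encoding a circuit by linear constraints is the Feynman–Kitaev idea [23]. The new ingredients are Lemmas 1, 2 and 4 below.

## 2 Results

### 2.1 Main Theorems

The quantum algorithms need one assumption on the kernel.

**Assumption (Feature Circuits).** From a classical description of $x$, one can compile a circuit with $b$ qubits and $G\ge b$ gates that prepares $\phi(x)$ to within a sufficiently small inverse polynomial error. The polynomial is in $m$ and, where relevant, $1/\varepsilon$.

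**Theorem 1.** *Let $k$ be a normalised kernel with feature circuits. There is a one-pass quantum algorithm using $O(b\log m)$ qubits and $O(mG\log m)$ gates with the following property. For every $\mu$, every $x_*$ and every $A\ge2$, with probability at least $1-47/A$ its output is within a factor $A^2\max(\sigma,1/\sigma)$ of $s^2$.*

The probability is over the data and the algorithm. The quantity $s^2$ is the exact posterior variance of the realised sample. The error is relative, which matters because $s^2$ can be as small as order $1/m$.

In the sampling model we can obtain any relative precision, and also the mean.

**Theorem 2.** *Let $k$ be a normalised kernel with feature circuits and let $\varepsilon\in(0,1)$. Suppose we are given $R>0$ with $\mathbf y^T(K+\sigma^2I)^{-1}\mathbf y\le R^2$. There is a quantum algorithm in the sampling model which, with probability at least $9/10$, returns $s^2$ to within $\varepsilon s^2$ and $\bar f$ to within $\varepsilon sR$. It uses $O(b)$ qubits, $O(\varepsilon^{-2}m\log^2m)$ draws and $O(G)$ gates per draw.*

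For the variance alone, one can set the labels to zero. By (3), the condition on $R$ holds whenever the labels are values of a function of RKHS norm at most $R$.

Our main result shows that classical algorithms cannot match either theorem.

**Theorem 3.** *Fix $\sigma,\delta,a>0$. There is a dimension $d\le(\log m)^{O(1)}$, with exponent depending on $\delta$ and $a$, such that the following holds for all large $m$ and the RBF kernel $k(x,x')=e^{-\|x-x'\|^2/2}$ on $[-1,1]^d$.*

*(i) Suppose a classical algorithm with $P$ passes and memory $S$ returns $s^2$ to within a factor $(\log m)^a$ with probability at least $2/3$, for every $\mu$. Then*

$$PS\ge m^{1-\delta}.$$

*This holds even if the algorithm need only succeed for a test point drawn independently from $\mu$.*

*(ii) Suppose a classical algorithm in the sampling model has memory $S$ and makes at most $m(\log m)^a$ draws. Suppose that with probability at least $2/3$ it performs one of these tasks:*

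- *return $s^2$ to within a factor $(\log m)^a$, on every instance;*
- *return $\bar f$ to within $1/4$, on every instance of Theorem 2 with labels in $\{0,1\}$ and $sR\le1$.*

*Then $S\ge m^{1-\delta}$.*

Storing the dataset takes $m(\log m)^{O(1)}$ bits, so the exponent is optimal up to $\delta$.

### 2.2 The RBF Kernel

The RBF feature map is a product of coherent states, as used in [2]:

$$\phi(x)=e^{-\|x\|^2/2}E(x),\qquad E(x)=\bigotimes_{j=1}^d\sum_{p\ge0}\frac{x_j^p}{\sqrt{p!}}|p\rangle. \tag{4}$$

On $[-1,1]^d$ each factor can be truncated at $p=O(\log(dm/\varepsilon))$. Hence $b$, $G$ and the classical workspace are all $d\operatorname{polylog}(dm/\varepsilon)$. Combining this with the three theorems gives the separation.

**Corollary 3.1.** *Fix $\sigma,\delta>0$ and take the RBF kernel in the dimension given by Theorem 3 with $a=3$. For a sufficiently large constant approximation factor, estimating $s^2$ in one pass for all $\mu$ takes $(\log m)^{O(1)}$ qubits and bits on a quantum computer, but at least $m^{1-\delta}$ bits classically. The same separation holds for the task of Theorem 2 at any fixed $\varepsilon\le1/4$, with $O(m\log^2m)$ draws.*

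## 3 Discussion

Table 1 summarises the comparison.

| Task | Data access | Quantum memory | Classical memory |
|---|---|---|---|
| $s^2$ within a constant factor | one pass, i.i.d. data | $(\log m)^{O(1)}$ | at least $m^{1-\delta}$ |
| $s^2$ within a factor $1\pm\varepsilon$ | $O(m\log^2m)$ draws | $(\log m)^{O(1)}$ | at least $m^{1-\delta}$ |
| $\bar f$ within $\varepsilon sR$ | $O(m\log^2m)$ draws | $(\log m)^{O(1)}$ | at least $m^{1-\delta}$ |

*Table 1: Memory needed for GPR in the setting of Corollary 3.1. Each quantum algorithm uses $m(\log m)^{O(1)}$ gates, including all data loading.*

In our hard instances every entry of $K$ is $1-o(1)$ and some inputs are repeated. The matrix $K+\sigma^2I$ is therefore fully dense, with condition number $(1+o(1))m/\sigma^2$. The advantage thus occurs on matrices with the same scaling that [4] identified as the obstacle to a speedup.

The results have four limitations.

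1. The advantage is in memory. We claim no exponential saving in time.
2. The hard distributions are artificial and vary with $m$, and our constants are large. The distribution must be unknown to the algorithm, since the proof of Theorem 1 shows that $\mu$, $m$ and $x_*$ determine $s^2$ up to a constant factor with good probability.
3. The test point must be known before the data arrive, and each test point needs its own registers.
4. Labels with noise of order one typically have $R$ of order $\sqrt m$. In that case the guarantee for the mean is weak. The variance results are unaffected.

It would be interesting to find a distribution arising in applications on which the separation persists. Another question is whether the precision of Theorem 2 can be reached with polylogarithmically many passes in a fixed order.

## 4 Methods

### 4.1 Statement and Proof of Lemmas

The four lemmas serve Theorem 3. We hide a string of signs in the data, writing each sign as a product of many *shares*, and cut the stream into short segments. Lemma 1 shows that the low-order derivatives of a classical algorithm's acceptance probability are confined to a small random set of signs. Lemmas 2 and 3 give a Forrelation problem for which no small set is useful. Lemma 4 turns that problem into an RBF posterior variance.

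#### Protocols with partial views

Let $z\in\{\pm1\}^{\mathcal I}$. For each $j\in\mathcal I$, independently choose a *block* $X_j\in\{\pm1\}^r$ of shares, uniformly subject to having product $z_j$.

There are $T$ players, and each receives a *view* of every block. A view is a list of at most $r_0$ positions in $[r]$, drawn from a law that does not depend on $X$, together with the shares at those positions. Each reported share is negated independently with probability $\theta\in(0,1/2)$. Given $X$, all views are independent.

The players use shared randomness, write at most $B$ bits on a blackboard, and accept or reject according to what is written. Let $f(z)$ be the acceptance probability, extended multilinearly to $\mathbb R^{\mathcal I}$. Write $\partial_J=\prod_{j\in J}\partial_j$ and $\Lambda=\theta^{-r_0}$.

**Lemma 1.** *For every integer $D\geq1$ and $\zeta\in[-\frac12,\frac12]^{\mathcal I}$, there is a random set $\mathcal R\subseteq\mathcal I$ such that*

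$$\Pr\big[|\mathcal R|>16DT^2\Lambda^{4D}B\big]\le2^{-B},$$

*and for every $J$ of size $D$,*

$$|\partial_Jf(\zeta)|\le2^D\Pr[J\subseteq\mathcal R]+4\cdot2^{-r/r_0}.$$

*Proof.* By averaging we may fix the shared randomness. The probability of a transcript $\Pi$ then factorises as

$$\Pr[\Pi\mid X]=\prod_{t=1}^Tp_t(X),$$

where $p_t(X)$ is the probability that the views of player $t$ are consistent with $\Pi$. Each $p_t$ has degree at most $r_0$ in any one block. Changing one block changes the likelihood of any view by a factor of at most $\Lambda$. We discard transcripts of probability zero, so all $p_t$ are positive.

Put $\eta=1/(2T)$. Call $j$ *active for player $t$* at $(X,\Pi)$ if there are a set $J\ni j$ of size $D$ and strings $X',X''$ such that

- $X'$ and $X''$ agree with $X$ outside $J$, and with each other outside $j$;
- $p_t(X')>(1+\eta)p_t(X'')$.

Let $\mathcal R(X,\Pi)$ be the set of blocks active for some player. To obtain $\mathcal R$, draw independent signs $z_j$ with means $\zeta_j$, and then draw $X$ and $\Pi$.

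*Few blocks are active.* Fix $X$, $\Pi$ and $t$. Greedily choose blocks $j_1,\dots,j_n$ active for $t$, with witnessing sets $J_1,\dots,J_n$, such that $j_i\notin J_1\cup\dots\cup J_{i-1}$. When this stops, the sets $J_i$ cover all blocks active for $t$, so there are at most $Dn$ of them.

For the $i$th witness, let $\ell'_j$ and $\ell''_j$ be the likelihood ratios of $X'_j$ and $X''_j$ against $X_j$, as functions of the player's view of block $j$. Define

$$Y_i=(\ell'_{j_i}-\ell''_{j_i})\prod_{j\in J_i\setminus\{j_i\}}\ell'_j .$$

Then $|Y_i|\le\Lambda^D$. Under the law of the views given $X$, the first factor has mean zero. It is independent of the other factors and of $Y_1,\dots,Y_{i-1}$. So the $Y_i$ are martingale differences.

Conditional on the views being consistent with $\Pi$, the mean of $Y_i$ is

$$\frac{p_t(X')-p_t(X'')}{p_t(X)}>\eta\Lambda^{-D}.$$

Jensen's inequality and Hoeffding's lemma give, for all $u>0$,

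$$e^{un\eta\Lambda^{-D}}\le\frac{\mathbb E\,e^{u\sum_iY_i}}{p_t(X)}\le\frac{e^{u^2n\Lambda^{2D}/2}}{p_t(X)}.$$

Taking $u=\eta\Lambda^{-3D}$ yields $n\le8T^2\Lambda^{4D}\ln(1/p_t(X))$. Summing over players,

$$|\mathcal R(X,\Pi)|\le8DT^2\Lambda^{4D}\ln\frac1{\Pr[\Pi\mid X]}.$$

There are at most $2^B$ transcripts, so those with $\Pr[\Pi\mid X]<4^{-B}$ have total probability at most $2^{-B}$. This proves the first claim.

*An inactive block hides its sign.* Fix $J$, $\Pi$ and the blocks outside $J$. Suppose that some $j\in J$ is inactive for at least one value of $X_J$. Then for every setting of $X_{J\setminus\{j\}}$ we can write $p_t=c_t(1+h_t(X_j))$, where $c_t$ is the average of $p_t$ over $X_j$, $|h_t|\le\eta$ and $\deg h_t\le r_0$.

A product of fewer than $r/r_0$ of the $h_t$ has degree below $r$, so it is orthogonal to $z_j$. Hence, for uniform $X_j$,

$$\Big|\mathbb E\,z_j\prod_t(1+h_t)\Big|\le\sum_{i\ge r/r_0}(T\eta)^i\le2\cdot2^{-r/r_0},\qquad \mathbb E\prod_t(1+h_t)\ge(1-\eta)^T\ge\tfrac12 .$$

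If there is no such $j$, then $J\subseteq\mathcal R(X,\Pi)$ for every value of $X_J$. In both cases, for uniform $X_J$,

$$\Big|\mathbb E_{X_J}\Big[\Pr[\Pi\mid X]\prod_{j\in J}z_j\Big]\Big|\le\mathbb E_{X_J}\Big[\Pr[\Pi\mid X]\big(\mathbf 1[J\subseteq\mathcal R(X,\Pi)]+4\cdot2^{-r/r_0}\big)\Big].$$

Sum over $\Pi$ and average over the other blocks, with $\mathbb Ez_j=\zeta_j$. The left side becomes an upper bound for $|\partial_Jf(\zeta)|$. On the right, the uniform law of $X_J$ is at most $2^D$ times its law under $\zeta$. This proves the second claim. ∎

#### A sparse Forrelation problem

Let $N$ be a power of two and $\mathcal I=[D]\times[N]$. Let $U_1,\dots,U_{D-1}$ be orthogonal $N\times N$ matrices. A *path* is a set $J=\{(1,i_1),\dots,(D,i_D)\}$, with weight $\operatorname{wt}(J)=\prod_tU_t(i_t,i_{t+1})$. Define

$$\Phi(z)=\frac1N\sum_{\text{paths }J}\operatorname{wt}(J)\prod_{j\in J}z_j=\langle0|H_NZ_1U_1Z_2\cdots U_{D-1}Z_DH_N|0\rangle. \tag{5}$$

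Here $H_N$ is the normalised Hadamard matrix and $Z_t=\operatorname{diag}(z_{t,i})_i$. In particular, $|\Phi(z)|\le1$ for all sign strings $z$.

**Lemma 2.** *For each $\delta\in(0,1)$ there is a constant $D$ with the following property. For all large $N$ there are a power of two $\Delta\le N^{\delta/6}$ and matrices $U_t$, each a column permutation of $I\otimes H_\Delta$, such that*

$$\sum_{\text{paths }J\subseteq\mathcal R}|\operatorname{wt}(J)|=O(1/N)\qquad\text{whenever }|\mathcal R|\le N^{1-\delta}.$$

*Proof.* Choose a power of two $\Delta\in[N^{\delta/7},N^{\delta/6}]$. Put

$$w=N^{1-\delta},\qquad c=\lceil8/\delta\rceil,\qquad l=\lceil7/\delta\rceil+1,\qquad D=8l^2+1.$$

Divide $[N]$ into groups of size $\Delta$, and take independent uniform permutations $\pi_t$. Permute the columns so that $U_t(i,i')\ne0$ exactly when $i$ and $\pi_t(i')$ share a group. Regard $(t+1,i')$ as an edge from the group of $\pi_t(i')$ to the group of $i'$. These edges form a $\Delta$-regular bipartite multigraph $\Gamma_t$.

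With probability $1-o(1)$, the following hold for all $t$, all $u\le w$ and all sets $Y,Y'$ of $u$ groups.

(a) At most $cu$ edges of $\Gamma_t$ join $Y$ to $Y'$.

(b) At most $cu$ edges of $\Gamma_{t+1}$ join the $\Gamma_t$-neighbourhood of $Y$ to $Y'$.

Indeed, in each case at most $u\Delta^2$ edges leave the source set. For fixed $Y,Y'$ the failure probability is therefore at most

$$\binom{u\Delta^2}{cu}\Big(\frac{u\Delta}N\Big)^{cu}\le\Big(\frac{\Delta^3w}N\Big)^{cu}\le N^{-4u},$$

and there are at most $N^{2u}$ pairs $Y,Y'$. Fix permutations satisfying (a) and (b).

Let $A_t$ be the adjacency matrix of the edges of $\Gamma_t$ that lie in $\mathcal R$. A path of nonzero weight is a walk through $\Gamma_1,\dots,\Gamma_{D-1}$, together with one of $\Delta$ choices of $i_1$. Since there are $N/\Delta$ groups, the sum in the lemma is at most

$$N\Delta^{-(D-1)/2}\|A_1\cdots A_{D-1}\|. \tag{6}$$

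We use a splitting rule. Suppose a nonnegative matrix has at most $w$ nonzero rows and at most $w$ nonzero columns. Suppose also that, for $u\le w$, every submatrix with at most $u$ rows and $u$ columns has entry sum at most $c'u$. Then it is the sum of two nonnegative matrices, one with row sums at most $c'$ and one with column sums at most $c'$. To see this, discard zero lines and repeatedly remove a line of smallest sum from the longer side.

By (a), we may split $A_t=A_t^{\rm row}+A_t^{\rm col}$ with $c'=c$. The squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. This gives three estimates.

- Each of $A_t^{\rm row}$ and $A_t^{\rm col}$ has norm $O(\sqrt\Delta)$.
- The product $A_t^{\rm col}A_{t+1}^{\rm row}$ also has norm $O(\sqrt\Delta)$. Its row and column sums are at most $c\Delta$. Each middle vertex contributes at most $c^2$ to its entries, so by (b) the splitting rule applies to it with $c'=c^3$.
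- A product of $l$ factors of the same type has bounded row sums or bounded column sums. Its norm is $O(\sqrt N)=O(\Delta^{(l-1)/2})$.

Expand a product of $2l$ consecutive matrices $A_t$. Each term contains either an adjacent pair of types (col, row) or a run of $l$ equal types. So the product has norm $O(\Delta^{l-1/2})$. There are $4l$ such windows in (6), which is therefore $O(N\Delta^{-2l})=O(1/N)$. ∎

From now on we use these matrices, and set $\gamma=(\log N)^{-2(D-1)}$. We call $z$ *null* if $|\Phi(z)|\le N^{-1/4}$, and *correlated* if $\Phi(z)\ge\gamma/2$.

**Lemma 3.** *Let $N$ be large, $r=r_0(D\log N+2)$ and $B\ge D\log N$. If $16DT^2\Lambda^{4D}B\le N^{1-\delta}$, then no protocol accepts every correlated string and rejects every null string with error at most $\gamma/20$.*

*Proof.* The total absolute weight of all paths is $N\Delta^{(D-1)/2}\le N^{D-1}$. Lemmas 1 and 2 therefore give

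$$\sum_{\text{paths }J}|\operatorname{wt}(J)|\,|\partial_Jf(\zeta)|=O(1/N)\qquad\text{for all }\zeta\in[-\tfrac12,\tfrac12]^{\mathcal I}. \tag{7}$$

Let $\xi_1,\dots,\xi_{D-1}\in\mathbb R^N$ have independent centred Gaussian entries of variance $v=(\log N)^{-2}$. Put $\xi'_t=U_t^T\xi_t$, and let $\xi_D$ be the all-ones vector. For $\tau\in[0,1]$, define $\zeta(\tau)$ by

$$\zeta_{1,i}=\tau\xi_{1,i},\qquad \zeta_{t,i}=\xi'_{t-1,i}\,\xi_{t,i}\quad(t\ge2).$$

Let $F$ be multilinear. Then $\mathbb EF(\zeta(0))=F(0)$. Indeed, a monomial meeting layer 1 vanishes. A monomial whose lowest layer is $t\ge2$ contains an independent centred factor from $\xi'_{t-1}$.

Next, $\frac d{d\tau}\mathbb EF(\zeta)=\sum_i\mathbb E[\xi_{1,i}\partial_{(1,i)}F(\zeta)]$. If $(t,i)\in J$ and $t<D$, then $\partial_JF(\zeta)$ depends on $\xi_{t,i}$ only through $\xi'_t$. Gaussian integration by parts gives

$$\mathbb E[\xi_{t,i}\,\partial_JF]=v\sum_{i'}U_t(i,i')\,\mathbb E[\xi_{t+1,i'}\,\partial_{(t+1,i')}\partial_JF].$$

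Applying this $D-1$ times, we obtain

$$\mathbb EF(\zeta(1))-F(0)=\gamma\int_0^1\sum_{\text{paths }J}\operatorname{wt}(J)\,\mathbb E\,\partial_JF(\zeta(\tau))\,d\tau. \tag{8}$$

Let $\mathcal E$ be the event that all entries of $\xi_t$ and $\xi'_t$, for $t<D$, lie in $[-\frac12,\frac12]$. Its complement has probability $N^{-\omega(1)}$. If $|F|\le1$ on the cube, then $F(\zeta)$ and every $\partial_JF(\zeta)$ are bounded in absolute value by the product of $\max(1,|\cdot|)$ over these Gaussian entries. The entries are independent within each of the families $\xi$ and $\xi'$. By Cauchy–Schwarz, the product has second moment at most $(\mathbb E\max(1,|\xi_{1,1}|)^4)^{DN}=1+o(1)$. So the complement of $\mathcal E$ contributes $N^{-\omega(1)}$ to each side of (8).

Define a distribution $\mathcal P$ on sign strings as follows. On $\mathcal E$, draw independent signs with means $\zeta(1)$. Otherwise draw uniform signs.

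Since $\sum_J\operatorname{wt}(J)^2=N$, equation (8) with $F=\Phi$ gives $\mathbb E_{\mathcal P}\Phi=\gamma\pm N^{-\omega(1)}$. So $z\sim\mathcal P$ is correlated with probability at least $(\frac12-o(1))\gamma$. A protocol with the stated error would thus have $\mathbb E_{\mathcal P}f\ge\gamma/3$.

For uniform $z$ we have $\mathbb E\Phi^2=1/N$, so $z$ is null except with probability $N^{-1/2}$. The protocol would thus have $f(0)\le\gamma/20+N^{-1/2}$. But (7) and (8) give $|\mathbb E_{\mathcal P}f-f(0)|=O(1/N)$, a contradiction. ∎

#### Encoding the problem in an RBF posterior

Fix $a>0$ and $\delta\in(0,1/13)$, and take $D$ from Lemma 2. Put $\lambda=\lceil(\log m)^{2a+4D}\rceil$. Let $q$ be the least power of two with $q\ge(\lambda\log m)^{2/\delta}$. Let $N=q^n$ be the largest power of $q$ not exceeding $m^{1-2\delta}$. Set $r_0=\lceil3/\delta\rceil$ and take $r$ from Lemma 3. Then

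$$N=m^{1-2\delta-o(1)},\qquad 2^n=m^{o(1)},\qquad(n\lambda)^{2n}\le N^\delta .$$

**The circuit.** Index the $N$ coordinates by bit strings. Call an orthogonal matrix *elementary* if it only mixes pairs of coordinates differing in one fixed bit position. Hadamard matrices on bit strings are products of elementary matrices, one for each bit. By Beneš's theorem [24], every permutation matrix is a product of $2\log N-1$ elementary permutation matrices. Each $Z_t$ is a product of $r$ diagonal matrices of shares.

We can therefore write $\Phi(z)=\langle0|O_L\cdots O_1|0\rangle$ with $L=\Theta(\log m)$ elementary factors. Only the diagonal share factors depend on $X$.

**The constraints.** In a space with orthonormal basis $e_{t,i}$, for $0\le t\le L$, call the following unit vectors *constraints*:

$$e_{0,i}\quad(i\ne0),\qquad u_{t,i}=\frac1{\sqrt2}\Big(e_{t,i}-\sum_{i'}O_t(i,i')e_{t-1,i'}\Big)\quad(t\ge1),\qquad e_{L,0}.$$

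Put $u_0=e_{0,0}$. Each share occurs in exactly one constraint, and each constraint contains at most one share. A constraint involves at most three basis vectors, and each basis vector occurs in at most three constraints. So a constraint is non-orthogonal to at most nine constraints.

Split $i$ into $n$ base-$q$ digits $i_1,\dots,i_n$. Assign each $O_t$ to the digit containing its bit, using the first digit for diagonal factors. Let $\tau_j(t)$ count the factors among $O_1,\dots,O_t$ assigned to digit $j$. Identify

$$e_{t,i}=\bigotimes_{j=1}^n|\tau_j(t),i_j\rangle\in(\mathbb R^{q(L+1)})^{\otimes n}.$$

These vectors are orthonormal, because $\sum_j\tau_j(t)=t$. The terms of any one constraint differ in a single tensor factor. Hence $u_0$ and every constraint is a product $u=u^1\otimes\dots\otimes u^n$ of unit vectors.

**The dataset.** Set

$$\rho^2=\frac1{n\lambda},\qquad h^2=\frac{\rho^{2n}}\lambda,\qquad h_*^2=\frac{\lambda L^2}{m\rho^{2n}},$$

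$$\theta=\frac1{2^n\lambda},\qquad C=\frac{2^n\lambda^2}{\rho^{4n}},\qquad \nu=\Big\lceil\frac{0.9\,m}\lambda\Big\rceil .$$

Both $C$ and $\theta C$ are integers, $C\le m^{\delta+o(1)}$, and $h_*=o(h)$.

For $F\subseteq[n]$, let $x(u,F)$ be the concatenation of $n$ vectors, the $j$th being $\rho u^j$ if $j\in F$ and zero otherwise. Put $x_0=x(u_0,[n])$. Append $\lambda$ further coordinates with unit vectors $\mathbf e_1,\dots,\mathbf e_\lambda$. The dimension is $d=nq(L+1)+\lambda=(\log m)^{O(1)}$.

The list $\mathcal D_X$ consists of $m$ points of three kinds.

1. For every pair $(u,F)$ with $u$ a constraint, or with $u=u_0$ and $F\ne[n]$, and for every $p\in\{0,h\mathbf e_1,\dots,h\mathbf e_\lambda\}$, include $C$ copies of $(x(u,F),p)$. If $u$ contains a share, form $\theta C$ of these copies with that share negated.
2. Include $\nu$ copies of each *test point* $(x_0,h_*\mathbf e_c)$, for $c\in[\lambda]$.
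3. Fill the rest of the list with copies of $(x_0,0)$.

The first kind has at most $m^{1-\delta+o(1)}$ members, so the third has $(0.1-o(1))m$. Every point has norm $o(1)$. Copies from different triples $(u,F,p)$ are counted separately even when they coincide.

**Lemma 4.** *Let the training inputs be either $\mathcal D_X$ itself or $m$ independent uniform draws from it, and let $x_*$ be a test point. With probability $1-o(1)$, uniformly in $X$,*

$$\frac{\nu s^2}{\sigma^2}=\begin{cases}1+o(1)&\text{if }z\text{ is null},\\ O\big((\log m)^{-2a-1}\big)&\text{if }z\text{ is correlated}.\end{cases}$$

*Proof.* By Chernoff bounds we may assume three things about the training set. It contains $\nu'=(1+o(1))\nu$ copies of $x_*=(x_0,h_*\mathbf e_c)$. It contains $\Omega(m)$ copies of $(x_0,0)$. It contains at least $C/4$ copies without negation from every triple $(u,F,p)$. On all these points, the vectors $E$ and $\phi$ in (4) differ by a factor $1+o(1)$.

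We identify $(\mathbb R^{q(L+1)})^{\otimes n}$ with the part of the feature space of degree one in each of the $n$ groups of coordinates. The component of $E(x(u,F))$ in this part is $\rho^nu$ if $F=[n]$, and zero otherwise.

*Null case.* Let $g=\sum_{t,i}\langle i|O_t\cdots O_1|0\rangle e_{t,i}$. Then $\|g\|^2=L+1$, $\langle g,u_0\rangle=1$ and $\langle g,e_{L,0}\rangle=\Phi$. The vector $g$ is orthogonal to every other constraint. Its squared overlaps with the negated constraints of one share factor sum to 2.

Take $v=\rho^{-n}g\otimes\mathbf e_c$, where $\mathbf e_c$ stands for the degree-one feature of the $c$th appended coordinate. Then

$$\|v\|^2=(L+1)\rho^{-2n},\qquad\langle v,\phi_*\rangle=(1+o(1))h_*.$$

The sum of $\langle v,\phi_i\rangle^2$ over training points other than $x_*$ has expectation at most

$$Ch^2(\Phi^2+2\theta L)=O(L\rho^{-2n}).$$

By Markov's inequality, it is at most $L^{3/2}\rho^{-2n}$ with probability $1-o(1)$. Rescaling $v$ in (2) gives the upper bound in

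$$\frac{\nu'}{\sigma^2}\le\frac1{s^2}\le\frac{\nu'}{\sigma^2}+O\Big(\frac{L^{3/2}}{\rho^{2n}h_*^2}\Big)=\frac{\nu'}{\sigma^2}+O\Big(\frac\nu{\sqrt L}\Big).$$

The lower bound is immediate from (2). This proves the first case.

*Correlated case.* Put $w_t=O_{t+1}^T\cdots O_L^T|0\rangle$. Telescoping gives

$$\Phi\,u_0=e_{L,0}-\sqrt2\sum_{t\ge1}\sum_iw_t(i)u_{t,i}-\sum_{i\ne0}w_0(i)e_{0,i}.$$

Thus $u_0=\sum_u\alpha_uu$, summed over constraints, with $\|\alpha\|^2\le(2L+2)/\Phi^2=O(L/\gamma^2)$.

For a product vector $u$, define $\operatorname{rem}(u)$ by the mixed difference

$$\sum_{F\subseteq[n]}(-1)^{n-|F|}E(x(u,F))=\bigotimes_j\big(E(\rho u^j)-E(0)\big)=\rho^nu+\operatorname{rem}(u). \tag{9}$$

The remainders satisfy

$$\langle\operatorname{rem}(u),\operatorname{rem}(\tilde u)\rangle=\prod_j\big(e^{\rho^2\langle u^j,\tilde u^j\rangle}-1\big)-\rho^{2n}\prod_j\langle u^j,\tilde u^j\rangle .$$

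This vanishes when $u\perp\tilde u$. When $u=\tilde u$, it is at most $\rho^{2n}(e^{n\rho^2}-1)=O(\rho^{2n}/\lambda)$. Since each constraint overlaps at most nine constraints, the vector $\operatorname{res}=\operatorname{rem}(u_0)-\sum_u\alpha_u\operatorname{rem}(u)$ satisfies

$$\|\operatorname{res}\|^2=O\Big(\frac{\rho^{2n}L}{\lambda\gamma^2}\Big).$$

Applying (9) to $u_0$ and to every constraint gives

$$E(x_0)=\sum_{u,F}\beta_{u,F}E(x(u,F))+\operatorname{res},\qquad\|\beta\|^2=O(2^nL/\gamma^2),$$

where the sum runs over the pairs used in points of the first kind.

Tensor this identity with $\psi=E(h\mathbf e_c)-E(0)$, which has norm $O(h)$. Each term of the sum becomes a difference of two training features. Spread each coefficient evenly over the available copies and apply (1). This gives

$$\mathfrak s\big(E(x_0)\otimes\psi\big)^2=O\Big(h^2\|\operatorname{res}\|^2+\frac{\|\beta\|^2}C\Big)=O\Big(\frac{h^2\rho^{2n}L}{\lambda\gamma^2}\Big).$$

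Finally, the power series (4) gives

$$E(x_*)=E(x_0,0)+\frac{h_*}hE(x_0)\otimes\psi+\text{a vector of norm }O(hh_*).$$

The function $\mathfrak s$ is a norm bounded by $\|\cdot\|$, and $\mathfrak s(E(x_0,0))^2=O(1/m)$ by (1). Therefore

$$s^2=O\Big(\frac1m+\frac{h_*^2\rho^{2n}L}{\lambda\gamma^2}+h^2h_*^2\Big)=O\Big(\frac{L^3}{m\gamma^2}\Big).$$

Multiplying by $\nu/\sigma^2$ gives $O(L^3/(\lambda\gamma^2))=O((\log m)^{-2a-1})$. ∎

Rounding the coordinates to $O(\log m)$ bits can be made to change each kernel entry by at most $m^{-10}$. This changes $s^2$ by $O(m^{-8})$, so the lemma also holds at finite precision.

### 4.2 Proof of Theorems

We analyse the quantum algorithms with exact feature states. They perform polynomially many operations, so the preparation error allowed by the assumption has negligible effect.

**Proof of Theorem 1.** Let $s_1^2$ be the posterior variance at unit noise. Comparing the corresponding operators $\mathcal G$ shows that $\sigma s_1^2$ is within a factor $\max(\sigma,1/\sigma)$ of $s^2$. It therefore suffices to treat $\sigma=1$.

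Put $\Sigma=\mathbb E_\mu[\phi(x)\phi(x)^T]$ and

$$V=\langle\phi_*,(I+m\Sigma)^{-1}\phi_*\rangle\in\Big[\frac1{m+1},1\Big].$$

The vector $g=(I+m\Sigma)^{-1}\phi_*$ satisfies $\langle\phi_*,g\rangle=\|g\|^2+m\langle g,\Sigma g\rangle=V$.

*The variance is close to $V$.* Using $g/V$ in (2) gives $\mathbb Es^{-2}\le1/V$. Now use the weights $w_i=\langle\phi_i,g\rangle$ in (1). The residual has mean $g$ and variance at most $m\langle g,\Sigma g\rangle$, and $\mathbb E\|w\|^2=m\langle g,\Sigma g\rangle$. Hence $\mathbb Es^2\le2V$. By Markov's inequality, $s^2\in[V/A,AV]$ except with probability $3/A$.

*A test at scale $\tau\in(0,1]$.* Adjoin a unit vector $e$ orthogonal to the feature space, and put $\psi=(\phi_*-\tau e)/\sqrt{1+\tau^2}$.

1. Start in the state $e$ and choose $t$ uniformly from $\{0,\dots,m-1\}$.
2. On reading each of $x_1,\dots,x_t$, toss a fair coin to select either $\phi_i$ or $\psi$. Measure the projector onto the selected vector, and reject if the outcome is 1.
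3. Measure the projector onto $e$, and accept if the outcome is 1.

Each projector in step 2 is independent of the past and has mean $H=(\Sigma+\psi\psi^T)/2$. Let $v_t$ be the unnormalised state after $t$ steps without rejection. The acceptance probability is $\mathbb E\langle e,v_t\rangle^2$.

*Large scales are rejected.* We have $\mathbb E\|v_i\|^2-\mathbb E\|v_{i+1}\|^2=\mathbb E\langle v_i,Hv_i\rangle$. Summing over $i$ gives $\mathbb E\langle v_t,Hv_t\rangle\le1/m$ for the random $t$.

For $\|v\|\le1$, Cauchy–Schwarz gives $\langle\phi_*,v\rangle^2\le V(1+m\langle v,\Sigma v\rangle)$. Since $1\le2mV$, it follows that

$$\tau^2\langle e,v\rangle^2\le2\langle\phi_*,v\rangle^2+4\langle\psi,v\rangle^2\le2V+16mV\langle v,Hv\rangle .$$

So the test accepts with probability at most $18V/\tau^2$.

*Small scales are accepted.* For fixed $t$, we have $\mathbb Ev_t=(I-H)^te$. The operator $Q=I-(I-H)^t$ satisfies $0\le Q\le I$ and $Q\le mH$. The vector $u=e+\tau g/V$ is orthogonal to $\psi$. Therefore

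$$\langle e,Qe\rangle\le2m\langle u,Hu\rangle+\frac{2\tau^2\|g\|^2}{V^2}=\frac{\tau^2}{V^2}\big(m\langle g,\Sigma g\rangle+2\|g\|^2\big)\le\frac{2\tau^2}V .$$

By Jensen's inequality, the test accepts with probability at least $1-4\tau^2/V$.

*Combining the scales.* Run the tests for $\tau^2=2^{-j}$, with $0\le j\le\lceil\log(m+1)\rceil$, in parallel on the same pass. Output the largest accepted $\tau^2$, or the smallest scale if none is accepted.

By a geometric sum, the output exceeds $AV$ with probability at most $36/A$. It is below $V/A$ only if a scale in $[V/A,2V/A)$ is rejected, which has probability at most $8/A$. With the earlier $3/A$, the total failure probability is at most $47/A$. There are $O(\log m)$ registers, and each measurement costs $O(G)$ gates. ∎

**Proof of Theorem 2.** By (3) at $v=\hat v$, we have $|\bar f|\le\|\hat v\|\le R$. Cauchy–Schwarz in the inner product defined by $K+\sigma^2I$ gives $y_i^2\le(1+\sigma^2)R^2$. Also, $s^2\ge\sigma^2/(\sigma^2+m)$.

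We maintain numbers $\tau$ and $c$ satisfying

$$s/2\le\tau\le1,\qquad|\bar f-c|\le R\tau, \tag{10}$$

starting from $\tau=1$ and $c=0$. Adjoin orthonormal vectors $e_0,e_1$ to the feature space and define

$$\psi_i=\phi_i-\frac{y_i}Re_1,\qquad\psi_0=\phi_*-\frac cRe_1-\tau e_0,\qquad H=\frac1{\sigma^2}\sum_{i=1}^m\psi_i\psi_i^T+\frac1{\tau^2}\psi_0\psi_0^T .$$

Put $p=\tau^2/(s^2+\tau^2)\in[\frac15,1]$ and $\omega=(\bar f-c)/(R\tau)\in[-1,1]$. Let $\varrho=\mathbf y^T(K+\sigma^2I)^{-1}\mathbf y/R^2\in[0,1]$.

Evaluate the quadratic form of $I+H$ at $\alpha e_0+\beta e_1+v$, and minimise over $v$ in the feature space. By (2) and (3), the minimum is

$$\alpha^2+(1+\varrho)\beta^2+p(\alpha-\omega\beta)^2 .$$

By the Schur complement formula, the block of $(I+H)^{-1}$ on $e_0,e_1$ is $Z^{-1}$, where

$$Z=\begin{pmatrix}1+p&-p\omega\\-p\omega&1+\varrho+p\omega^2\end{pmatrix},\qquad I\le Z\le4I .$$

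Estimating $Z^{-1}$ to a small constant times $\varepsilon$ therefore gives estimates $\hat p$ and $\hat\omega$ with error at most $\varepsilon/100$.

*Estimating $Z^{-1}$.* Let $W=m(2+\sigma^2)/\sigma^2+6/\tau^2=O(m)$. One step draws a datapoint $i$ and does one of three things.

- With probability $m\|\psi_i\|^2/(2W\sigma^2)$, reflect in the hyperplane orthogonal to $\psi_i$.
- With probability $\|\psi_0\|^2/(2W\tau^2)$, reflect in the hyperplane orthogonal to $\psi_0$.
- Otherwise, do nothing.

The mean of this random unitary is $I-H/W$. Apply $t$ independent steps, where $t\geq0$ has probability $W^t/(W+1)^{t+1}$. The mean of the product is

$$\sum_{t\ge0}\frac{(WI-H)^t}{(W+1)^{t+1}}=(I+H)^{-1}.$$

A Hadamard test thus gives an unbiased $\pm1$ estimate of any entry of $Z^{-1}$, using $W$ draws on average. With $O(\varepsilon^{-2}\log m)$ repetitions, we reach the required accuracy except with probability $m^{-2}$.

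*Updating.* If $\hat p>2/3$, then $\tau\ge s$. Replace $c$ by $c+R\tau\hat\omega$ and halve $\tau$, which preserves (10).

Otherwise $\tau^2\le2.2s^2$, and we output $\tau^2(1/\hat p-1)$ and $c+R\tau\hat\omega$. Their errors are at most $0.3\,\varepsilon\tau^2\le\varepsilon s^2$ and $\varepsilon R\tau/100\le\varepsilon sR$ respectively.

There are $O(\log m)$ rounds when all estimates are accurate. Abort if the number of rounds or draws exceeds a sufficiently large constant multiple of its bound. Markov's inequality completes the proof. ∎

**Proof of Theorem 3.** It suffices to prove the bound $m^{1-13\delta}$ for $\delta<1/13$ and then rescale $\delta$. Suppose that $PS<m^{1-13\delta}$, taking $P=1$ in part (ii). Let $\mu_X$ be the empirical distribution of $\mathcal D_X$.

*The algorithm distinguishes null from correlated strings.* In part (i), take $\mu=\mu_X$. The test points have equal masses, with total at least $0.9$. So on a uniformly chosen test point, the algorithm fails with probability at most $10/27$. By Lemma 4, comparing its output with $\sigma^2/(2\nu(\log m)^a)$ distinguishes the two cases with error at most $0.4$, for every $X$.

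In part (ii), take the dataset $\mathcal D_X$ and a fixed test point $x_*$. The variance task is handled by the same comparison. For the mean task, give label 1 to the copies of $x_*$ and label 0 to all other points. Then

$$\bar f=\sigma^{-2}\nu\langle\phi_*,\mathcal G^{-1}\phi_*\rangle=\nu s^2/\sigma^2 .$$

The value $R^2=\nu/\sigma^2$ is admissible, and $sR\le1$ by (2). By Lemma 4, $\bar f$ is $1+o(1)$ or $o(1)$, so an estimate within $1/4$ distinguishes the cases.

In every case the algorithm reads i.i.d. draws from $\mu_X$. A majority vote over $O(\log\log m)$ independent runs, on fresh draws, reduces the error to $\gamma/40$.

*Simulation by a protocol.* Give each player an independent Poisson number of draws with mean $m^{1-3\delta}$. With $T=m^{3\delta+o(1)}$ players, there are enough draws for all the runs, except with probability at most $1/m$.

The players execute the runs on their concatenated draws. In each pass, each player writes on the blackboard the memory state and $O(\log m)$ bits of counters. We may take

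$$D\log N\le B\le m^{3\delta+o(1)}PS .$$

By Poisson splitting, the draws involving different blocks of $X$ are independent. A draw involving block $j$ is generated from a share position, that share negated with probability $\theta$, and a choice of $(F,p)$ independent of $X$. The other draws and the ordering do not depend on $X$. Each player's data can therefore be generated from views as in Lemma 1, provided no block appears more than $r_0$ times in them.

The expected number of a player's draws involving one block is

$$m^{1-3\delta}\cdot\frac{r2^n(\lambda+1)C}m\le m^{-\delta}.$$

So this number exceeds $r_0$ with probability at most $m^{-3}$. There are $TDN\le m^2$ pairs of a player and a block. Truncating every view at length $r_0$ therefore changes the outcome with probability at most $1/m$.

We obtain a protocol that distinguishes null from correlated strings with error at most $\gamma/20$. It has $\Lambda=(2^n\lambda)^{r_0}=m^{o(1)}$, and so

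$$16DT^2\Lambda^{4D}B\le m^{9\delta+o(1)}PS\le m^{1-4\delta+o(1)}\le N^{1-\delta}.$$

This contradicts Lemma 3. ∎
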